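# One Residual, Two Projections: A Short Proof of the Greedy Guarantees for Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing $k$ random variables from which to predict a target variable linearly. Das and Kempe proved three approximation guarantees for Forward Regression on this problem, in terms of the submodularity ratio and the smallest $2k$-sparse and $k$-sparse eigenvalues of the covariance matrix. We derive all three from the usual greedy recurrence and one elementary inequality about the residual of the target. The proof also replaces the factor $\Theta((1/2)^{1/\lambda_{\min}(C,k)})$ in the third guarantee by $1/2$, for every $k$.

## 1 Introduction

In the *Subset Selection* problem, we are given variables $X_1,\dots,X_n$ with covariance matrix $C$ and a target $Z$. We seek $k$ of the $X_j$ whose linear regression explains the largest fraction $R^2$ of the variance of $Z$. Forward Regression adds one variable at a time, always taking the one that increases $R^2$ most.

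The main theorem of Das and Kempe [3, Theorem 3.2] bounds its approximation ratio from below by each of

$$
1-e^{-\gamma},\qquad 1-e^{-\lambda_{2k}},\qquad (1-e^{-\lambda_k})\cdot\Theta\big((\tfrac12)^{1/\lambda_k}\big),
$$

and shows that the first expression is at least the second. Here $\gamma$ is the submodularity ratio and $\lambda_m$ is the smallest $m$-sparse eigenvalue of $C$. (The three bounds are displayed in [3] as one chain, but the third is proved there as a separate guarantee. Appendix A shows that it must be read that way.)

The first bound follows quickly from the definition of $\gamma$. The work lies in the other two. For the second, Das and Kempe track eigenvalues while alternately conditioning and renormalizing the observation variables. For the third, they stop the algorithm after $k/2$ steps, shrink the optimal set by repeated deletions, and estimate the resulting product for large $k$.

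We need none of these steps. We take the residual of the target and project it onto the span of a set $T$ of the original variables. When $T$ contains the current set, the Pythagorean theorem gives the second bound. When $T$ is the optimal set, the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives the third.

This paper contributes the following.

1. We prove the whole theorem from one lemma and one recurrence (Section 3.1).
2. We obtain the third guarantee in the stronger form $\frac12(1-e^{-\lambda_k})$. Its dependence on $\lambda_k$ is optimal up to a constant factor (Appendix A).
3. We show that the same lemma also gives the guarantees of [3] for Orthogonal Matching Pursuit (Section 3.2).

### 1.1 Related Work

The greedy recurrence is due to Nemhauser, Wolsey and Fisher [6]. Its use with the submodularity ratio is from [3], and we keep that part of the proof.

Two later papers give other routes to the $2k$-sparse bound. Boutsidis, Liberty and Sviridenko [2, proof of Lemma 5] compare the conditioned, renormalized variables with the original ones in a single step. Elenberg, Khanna, Dimakis and Negahban [4, Theorem 1] bound $\gamma$ for general objectives using restricted strong concavity and smoothness. The case $T\supseteq L$ of our lemma is the least-squares form of their estimate. They treat the $k$-sparse bound in a separate theorem, which retains the exponentially small factor [4, Theorem 4]. The one-coordinate update in our lemma is the matching pursuit step of Mallat and Zhang [5].

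The work closest to our treatment of the third bound is that of Altschuler et al. [1] on column subset selection. Their Lemma 2 bounds the greedy gain using only the smallest eigenvalue of the optimal set, and they use it to analyze runs of more than $k$ steps. The idea of comparing directly with the span of the optimal set appears there. A guarantee of order $\lambda_k$ after $k$ steps can also be deduced from their lemma, and our per-step estimate for the third bound can be extracted from its proof.

Our contribution is therefore the simplification. Combining the lemmas of [2] or [4] with that of [1] would require two spectral estimates and two iteration arguments, because the bound in [1] is quadratic in the remaining gap. We replace the two estimates by one, with a proof of a few lines. By measuring the gap to *half* the optimum, we also make a single recurrence suffice.

## 2 Preliminaries

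As in [3], the variables $Z,X_1,\dots,X_n$ have mean $0$ and variance $1$. We regard them as unit vectors under the inner product $\langle X,Y\rangle=\operatorname{Cov}(X,Y)$. For an index set $S$, let $C_S$ be the corresponding principal submatrix of $C$. Let $P_S$ be the orthogonal projection onto the span of $\{X_j:j\in S\}$, so that $P_SZ$ is the best linear predictor of $Z$ from $S$.

**Definition 2.1 (Subset Selection).** Given $1\le k\le n$, find a set $S$ of at most $k$ indices maximizing

$$
f(S)=R^2_{Z,S}=1-\|Z-P_SZ\|^2=\|P_SZ\|^2 .
$$

The function $f$ is monotone and $f(\emptyset)=0$. Fix an optimal set $S^*$ of size $k$, and put $\mathrm{OPT}=f(S^*)$. We assume $\mathrm{OPT}>0$, since otherwise there is nothing to prove. We write

$$
\Delta_j(L)=f(L\cup\{j\})-f(L)
$$

for the gain from adding $j$ to $L$. It is zero when $j\in L$.

The *smallest $m$-sparse eigenvalue* $\lambda_m=\lambda_{\min}(C,m)$ is the minimum of $\mathbf x^{\top}C\mathbf x$ over unit vectors with at most $m$ nonzero entries. Thus $0\le\lambda_m\le\lambda_{\min}(C_T)\le1$ whenever $1\le|T|\le m$.

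We use the standard least-squares formula. If $C_T$ is invertible and $\mathbf v=(\langle Y,X_j\rangle)_{j\in T}$, then $P_TY$ has coefficient vector $C_T^{-1}\mathbf v$, so

$$
\|P_TY\|^2=\mathbf v^{\top}C_T^{-1}\mathbf v. \tag{1}
$$

### 2.1 Submodularity Ratio

**Definition 2.2 (Submodularity Ratio [3]).** For an index set $U$,

$$
\gamma_{U,k}=\min_{L,S}\ \frac{\sum_{j\in S}\Delta_j(L)}{f(L\cup S)-f(L)},
$$

where the minimum is over $L\subseteq U$ and $S$ disjoint from $L$ such that $|S|\le k$ and the denominator is positive.

Since $\mathrm{OPT}>0$, some $X_j$ is correlated with $Z$. The pair $L=\emptyset$, $S=\{j\}$ has ratio $1$, so $0\le\gamma_{U,k}\le1$.

## 3 Analysis of the Algorithms

### 3.1 Forward Regression

**Definition 3.1 (Forward Regression).** Start with $S_0=\emptyset$. For $i=0,\dots,k-1$, choose $j\notin S_i$ maximizing $\Delta_j(S_i)$, and put $S_{i+1}=S_i\cup\{j\}$. Return $S^{\mathrm{FR}}=S_k$.

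The following is the theorem of Das and Kempe, with its third guarantee strengthened.

**Theorem 3.2.** *Let $\gamma=\gamma_{S^{\mathrm{FR}},k}$. Then*

$$
R^2_{Z,S^{\mathrm{FR}}}\ \ge\ (1-e^{-\gamma})\cdot\mathrm{OPT}\ \ge\ (1-e^{-\lambda_{2k}})\cdot\mathrm{OPT}
$$

*and*

$$
R^2_{Z,S^{\mathrm{FR}}}\ \ge\ (1-e^{-\lambda_k})\cdot\tfrac12\cdot\mathrm{OPT}\ \ge\ (1-e^{-\lambda_k})\cdot(\tfrac12)^{1/\lambda_k}\cdot\mathrm{OPT},
$$

*where the last expression is read as $0$ if $\lambda_k=0$.*

The proof needs one lemma, which compares the gains of single variables with a projection of the residual. No relation between the two sets in the lemma is assumed.

**Lemma 3.3.** *Let $L$ and $T\neq\emptyset$ be index sets, and let $r=Z-P_LZ$. Then*

$$
\sum_{j\in T}\Delta_j(L)\ \ge\ \sum_{j\in T}\langle r,X_j\rangle^2\ \ge\ \lambda_{\min}(C_T)\,\|P_Tr\|^2 .
$$

**Proof.** Put $v_j=\langle r,X_j\rangle$. The predictor $P_LZ+v_jX_j$ has squared error $\|r-v_jX_j\|^2=\|r\|^2-v_j^2$, so $\Delta_j(L)\ge v_j^2$. The second inequality is trivial if $C_T$ is singular. Otherwise, (1) gives $\|P_Tr\|^2=\mathbf v^{\top}C_T^{-1}\mathbf v\le\mathbf v^{\top}\mathbf v/\lambda_{\min}(C_T)$. ∎

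**Proof of Theorem 3.2.** Suppose that $c\in[0,1]$ and $M\ge0$ satisfy

$$
\sum_{j\in S^*}\Delta_j(L)\ \ge\ c\,\big(M-f(L)\big)\qquad\text{for all }L\subseteq S^{\mathrm{FR}}. \tag{2}
$$

At $L=S_i$, Forward Regression gains at least the average of the $k$ terms on the left. Hence $M-f(S_{i+1})\le(1-c/k)(M-f(S_i))$. Since $1-c/k\ge0$, iterating gives

$$
f(S^{\mathrm{FR}})\ \ge\ \big(1-(1-c/k)^k\big)M\ \ge\ (1-e^{-c})M. \tag{3}
$$

*First bound.* Definition 2.2 with $S=S^*\setminus L$, together with $f(L\cup S^*)\ge\mathrm{OPT}$, gives (2) with $c=\gamma$ and $M=\mathrm{OPT}$. (If the denominator vanishes, the right side of (2) is at most $0$.) Now apply (3).

*Second bound.* For any pair $L,S$ in the minimum defining $\gamma$, apply Lemma 3.3 with $T=L\cup S$, a set of size at most $2k$. The decomposition $P_TZ=P_Tr+P_LZ$ is orthogonal, so $\|P_Tr\|^2=f(L\cup S)-f(L)$. Indices in $L$ have zero gain, so the lemma says that the ratio for this pair is at least $\lambda_{2k}$. Thus $\gamma\ge\lambda_{2k}$.

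*Third bound.* For any $L$, apply Lemma 3.3 with $T=S^*$. Since projections do not increase length,

$$
\mathrm{OPT}=\|P_Tr+P_TP_LZ\|^2\ \le\ 2\|P_Tr\|^2+2f(L).
$$

The lemma therefore gives (2) with $c=\lambda_k$ and $M=\mathrm{OPT}/2$, and we apply (3). Finally, $\frac12\ge(\frac12)^{1/\lambda_k}$ because $\lambda_k\le1$. ∎

### 3.2 Orthogonal Matching Pursuit

The middle term of Lemma 3.3 lets us treat a second algorithm in the same way.

**Definition 3.4 (Orthogonal Matching Pursuit).** Proceed as in Definition 3.1, but choose $j$ to maximize $|\langle Z-P_{S_i}Z,X_j\rangle|$. Call the output $S^{\mathrm{OMP}}$.

**Theorem 3.5.** *The output satisfies*

$$
R^2_{Z,S^{\mathrm{OMP}}}\ \ge\ \max\big\{1-e^{-\lambda_{2k}},\ \tfrac12(1-e^{-\lambda_k})\big\}\cdot\mathrm{OPT}.
$$

**Proof.** Let $L=S_i$, and define $r$ and $v_j$ as in Lemma 3.3. The next step gains at least $\max_jv_j^2\ge\frac1k\sum_{j\in S^*}v_j^2$. Apply the second inequality of the lemma with $T=L\cup S^*$ and with $T=S^*$. Since $v_j=0$ for $j\in L$, the two computations of $\|P_Tr\|^2$ above give

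$$
\sum_{j\in S^*}v_j^2\ge\lambda_{2k}\big(\mathrm{OPT}-f(L)\big),
\qquad
\sum_{j\in S^*}v_j^2\ge\lambda_k\big(\tfrac12\mathrm{OPT}-f(L)\big).
$$

Each yields the recurrence that led to (3). ∎

The bound $1-e^{-\lambda_{2k}}$ is due to Elenberg et al. [4, Theorem 5]. The three guarantees for this algorithm in [3] have the exponents $\gamma_{S^{\mathrm{OMP}},k}\lambda_{2k}$, $\lambda_{2k}^2$ and $\lambda_k^2$ in place of $\gamma$, $\lambda_{2k}$ and $\lambda_k$. All these parameters lie in $[0,1]$, so Theorem 3.5 implies the three guarantees.

## 4 Discussion and Concluding Remarks

Both spectral guarantees come from asking how much of the current residual lies in the span of a set $T$. If $T$ consists of the optimal and current variables together, the projection accounts for the whole gap to $\mathrm{OPT}$, but involves up to $2k$ variables. If $T$ consists of the optimal variables alone, it involves only $k$ variables and still accounts for the gap to $\mathrm{OPT}/2$.

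The second choice uses only the submatrix $C_{S^*}$. The guarantee $\frac12(1-e^{-\lambda_k})$ therefore holds for both algorithms with $\lambda_{\min}(C_{S^*})$ in place of $\lambda_k$. As in [1], the resulting bound is unaffected by near-dependencies outside the optimal set.

## Appendix A: Two Examples for the $k$-Sparse Bound

Neither example is needed for the proofs above. Both use the fact that an $m\times m$ matrix with unit diagonal and all other entries $-\rho\le0$ has smallest eigenvalue $1-(m-1)\rho$, attained at the all-ones vector.

**The third bound is a separate guarantee.** Take $n=2k$, $Z=X_1$, and all off-diagonal entries of $C$ equal to $-(1-\varepsilon)/(2k-1)$, where $0<\varepsilon<1$. Then $\lambda_{2k}=\varepsilon$, while $\lambda_k>1/2$. As $\varepsilon\to0$, the second expression in the introduction tends to $0$ and the third stays bounded away from $0$. So the second does not dominate the third, whatever positive constant is hidden in the $\Theta$.

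**Linear dependence on $\lambda_k$ is optimal.** Let $k\ge2$ and $0<\lambda\le1$. Let $A$ consist of $k$ variables with pairwise covariance $-(1-\lambda)/(k-1)$. Let $B$ consist of $k$ further variables, uncorrelated with each other and with $A$. Then $\lambda_k=\lambda$.

Give all $2k$ variables the same covariance $\beta>0$ with $Z$. A unit-variance $Z$ with these covariances exists whenever $k\beta^2(1+1/\lambda)\le1$. As long as the current set is contained in $B$, every unselected variable has gain exactly $\beta^2$. Forward Regression may therefore return $B$, and

$$
f(B)=k\beta^2=\lambda f(A)\le\lambda\cdot\mathrm{OPT}.
$$

Thus no guarantee depending only on $\lambda_k$ can exceed $\lambda_k$, while Theorem 3.2 gives $\frac12(1-e^{-\lambda_k})\ge\frac12(1-\frac1e)\lambda_k$.
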